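# On the Least Width of Continuous Real Factorizations of the Real Part of Butterflies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real part of an $n\times n$ complex butterfly matrix of rank $r$ is a product of real Kronecker-sparse factors. The known conversion doubles the inner dimension, or *width*, from $rn$ to $2rn$. We ask how much width is needed when the real factors have fixed patterns and depend continuously on the complex ones. If their blocks have size at most $\beta$, we prove that the width is at least $(2-\frac1{2r})n-\beta$, whatever the number of factors and the permutations between them. For dyadic butterflies with $r$ a power of two and $n>4r^2$, we attain width $(2-\frac1{2r})n$ with $O(r^2\log^2 n)$ factors and $\beta<16r^2$. For the architecture of the Fast Fourier Transform, with $n\ge8$ and $\beta=12$, the least width therefore lies between $3n/2-12$ and $3n/2$. The lower bound is topological, and it concerns conversion rules rather than individual matrices.

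## I. Introduction

Butterfly factorizations save memory as well as time. The Fast Fourier Transform (FFT), like every square dyadic butterfly, can overwrite its input two entries at a time. For a general product of Kronecker-sparse factors [2], the memory occupied by each signal is governed by the largest inner dimension, which we call the width.

Chaumette, Gribonval and Riccietti [1] recently showed that the real part of a chainable complex butterfly factorization is a real butterfly factorization. Their conversion is linear in the complex factors, so it remains usable when these factors are learned, as in [3], [4]. However, it doubles the width. A map from $\mathbb R^n$ to $\mathbb R^n$ is computed through $\mathbb R^{2n}$, or through $\mathbb R^{2rn}$ in rank $r$. Is this doubling necessary?

Earlier work on memory does not seem to address this question. Any fixed matrix can be applied in place, by operations chosen after inspecting it [5], [6]. The fast accumulating algorithms of [7] use both the input and the output arrays, which here amounts to $2n$ registers. Pebbling and cut bounds for the FFT graph [8], [9] constrain only computations that follow that graph. The closest lower-bound idea comes from Vaserstein's work [10]: a continuous family of matrices can be factored continuously into elementary matrices only if it is null-homotopic. This does not count extra registers, and it does not say which families occur among butterflies.

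This letter shows that, for continuous conversions with small blocks, the threshold is $(2-\frac1{2r})n$. For square dyadic butterflies, half of the extra width in [1] can thus be removed, and the other half cannot. The lower bound allows arbitrarily many operations, divisions included. It is proved by finding, among real parts of butterflies, a family that behaves topologically like the reflections of a space of dimension $\lceil(1-\frac1{2r})n\rceil$.

## II. Notations and background

We write $\jmath$ for the imaginary unit and $\mathbf H[I,J]$ for a submatrix. A *Kronecker-sparse factor* of pattern $(a,b,c,d)$ is a matrix supported within $\mathbf I_a\otimes\mathbf 1_{b\times c}\otimes\mathbf I_d$ [2]. Up to permutations, it is block diagonal with $ad$ blocks of size $b\times c$. Its *block size* is $\max(b,c)$.

Fix $r\ge1$ and $n=n_1\cdots n_L$, with $L\ge2$ and all $n_\ell\ge2$. The *rank-$r$ architecture* is
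$$\boldsymbol\pi_\ell=(n_1\cdots n_{\ell-1},\ r_{\ell-1}n_\ell,\ n_\ell r_\ell,\ n_{\ell+1}\cdots n_L),\qquad 1\le\ell\le L,\tag{1}$$
where $r_0=r_L=1$ and $r_\ell=r$ otherwise. It is chainable in the sense of [2]. Write indices as digit strings $i=(i_1,\dots,i_L)$. Each intermediate vector then has one entry in $\mathbb C^r$ per index, and the $\ell$-th factor couples only indices that agree outside digit $\ell$.

**Example 1.** For $r=1$, (1) gives the square dyadic butterflies when all $n_\ell=2$, and the Monarch matrices with square blocks when $L=2$. A sum of $r$ rank-one butterflies has a rank-$r$ factorization, with one coordinate of $\mathbb C^r$ per summand.

Let $\Theta$ be the space of tuples $\theta=(\mathbf K_1,\dots,\mathbf K_L)$ of complex factors with patterns (1). Set
$$\mathbf A(\theta):=\Re(\mathbf K_1\cdots\mathbf K_L),\qquad \rho:=2r,\qquad w^\star:=(2-1/\rho)\,n .$$
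Let $\Theta^\times$ be the open subset where $\mathbf A(\theta)$ is invertible and, if $r=1$, every $\mathbf K_\ell$ is invertible too.

**Definition 1 (Conversion).** A *conversion* on $\Omega\subseteq\Theta$ is an identity
$$\mathbf A(\theta)=\mathbf C_0\mathbf X_1(\theta)\mathbf C_1\cdots\mathbf X_m(\theta)\mathbf C_m,\qquad\theta\in\Omega .$$
The $\mathbf X_t$ are real Kronecker-sparse factors with fixed patterns, continuous in $\theta$. The $\mathbf C_t$ are fixed invertible real matrices, for instance permutations. The *width* $w$ is the largest dimension of a factor, and $\beta$ is the largest block size.

**Definition 2 (Program).** A *$(w,\beta)$-program* on $\Omega$ is a fixed finite sequence of steps on $w$ real registers that turns $(\mathbf x,\mathbf 0)$ into $(\mathbf A(\theta)\mathbf x,\mathbf 0)$ for all $\mathbf x\in\mathbb R^n$ and $\theta\in\Omega$. Each step overwrites a fixed set of at most $\beta$ registers with linear combinations of all the registers. The coefficients are continuous in $\theta$, and their storage is not counted.

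Every conversion yields a program with the same $w$ and $\beta$. Indeed, a factor can be applied block by block, with $\max(b,c)$ registers reserved for each block, and $ad\max(b,c)\le w$. Fixed invertible matrices are products of elementary row operations, each of which changes one register.

## III. Main result

We first reach the value $w^\star$ by two constructions. We then build a family of butterflies parametrized by a projective space, and show that no program can handle this family with fewer than $w^\star-\beta$ registers.

### A. Reducing the width

The first construction interleaves the reading of inputs with the accumulation of outputs.

**Lemma 1.** Let $1\le\ell<L$, $p=n_1\cdots n_\ell$ and $q=n/p$. There is a $(w,1)$-program on $\Theta$, with polynomial coefficients, such that $w\le w^\star+p+5rq$.

*Proof.* View $\mathbf K_{\ell+1}\cdots\mathbf K_L\mathbf x$ as a $p\times q$ array over $\mathbb C^r$, with rows indexed by the first $\ell$ digits. Each row depends only on its own $q$ inputs. It occupies $\rho q$ registers, and is computed factor by factor with $2\rho q$ temporary registers. Each column determines its own $p$ outputs, through an $\mathbb R$-linear map. With $g=\lfloor p/\rho\rfloor$, proceed as follows.

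1. Compute the first $g$ rows one at a time, freeing their inputs.
2. In each column in turn, replace the $\rho g\le p$ stored reals by their contribution to the $p$ outputs. This takes $p$ temporary registers.
3. Compute each remaining row, add its contribution to the outputs, and discard it.

Apart from temporaries, storage is largest at the end of the second phase. There it equals $n+(p-g)q\le w^\star+q$. Adding $p+4rq$ temporaries gives the bound. ∎

The second construction has width exactly $w^\star$. It combines the splitting of a butterfly into smaller ones (see [12]) with an identity of Ben-Or and Cleve [11].

**Lemma 2.** Assume that all $n_\ell=2$, that $r$ is a power of two, and that $n>4r^2$. There is a conversion on $\Theta$ with polynomial entries, width $w^\star$, block size $\beta=2\rho(2\rho-1)$ and $O(r^2L^2)$ factors, in which the $\mathbf C_t$ are permutations. On the set where $\mathbf K_2,\dots,\mathbf K_{L-1}$ are invertible, $O(r^2L)$ factors with rational entries suffice.

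*Proof.* Let $\rho=2^g$ and $m=L-2g\ge1$. Split the input into $\rho$ *banks* $\mathbf x_u$ according to the first $g$ bits, and the output into $\rho$ banks $\mathbf y_t$ according to the last $g$ bits. A bank consists of $2^m$ *packets* of $\rho$ reals, indexed by the middle $m$ bits. Call a matrix acting on a bank *local* if, for some bit position, it couples only packets that agree outside that position.

Between the last $g$ factors and the first $g$ factors, the contribution of $\mathbf x_u$ to $\mathbf y_t$ passes only through indices of the form $(u,\cdot,t)$. Each carries an element of $\mathbb C^r$, that is, a packet. Hence
$$\mathbf y_t=\sum_u\mathbf A_{tu}\mathbf x_u,\qquad \mathbf A_{tu}=\mathbf P\,\mathbf W_1\cdots\mathbf W_m\,\mathbf Q,$$
with local matrices depending on $(t,u)$. Here $\mathbf P$ and $\mathbf Q$ come from the first and the last $g$ factors, and $\mathbf W_s$ is the real form of a diagonal block of $\mathbf K_{g+s}$.

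Use $2\rho-1\ge3$ banks, which hold $w^\star$ reals. For a local $\mathbf Y$ and distinct banks $\mathbf a,\mathbf b$, consider the instructions $\mathbf a\leftarrow\mathbf Y\mathbf a$ and $\mathbf a\mathrel{+}=\mathbf Y\mathbf b$. Up to fixed permutations, each acts on the whole memory as a factor of pattern $(2^{m-1},\beta,\beta,1)$. Appending zero banks at the start, and dropping banks at the end, are rectangular factors of the same block size.

Given a third bank $\mathbf c$, the sequence
$$\mathbf a\mathrel{-}=\mathbf Y\mathbf c;\qquad \mathbf c\mathrel{+}=\mathbf Z\mathbf b;\qquad \mathbf a\mathrel{+}=\mathbf Y\mathbf c;\qquad \mathbf c\mathrel{-}=\mathbf Z\mathbf b\tag{2}$$
performs $\mathbf a\mathrel{+}=\mathbf{YZb}$ and restores $\mathbf c$, whatever its content. By recursive halving of the product, $\mathbf y_t\mathrel{+}=\mathbf A_{tu}\mathbf x_u$ takes at most $4^{\lceil\log_2(m+2)\rceil}\le4L^2$ instructions. Accumulate $\rho-1$ of the output banks in this way. For the remaining value of $t$, overwrite each $\mathbf x_u$ with $\mathbf A_{tu}\mathbf x_u$ and sum these banks.

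If the inner factors are invertible, each $\mathbf W_s$ has a local inverse. Apply (2) once, with $\mathbf Y=\mathbf P\mathbf W_1\cdots\mathbf W_m$ and $\mathbf Z=\mathbf Q$. To add $\pm\mathbf{Yc}$, apply the $\mathbf W_s$ to $\mathbf c$, add $\pm\mathbf{Pc}$, and undo the $\mathbf W_s$. This takes $O(L)$ instructions for each pair $(t,u)$. ∎

### B. Connectivity of the butterfly graph

The *butterfly graph* has nodes $(\ell,i)$ for $0\le\ell\le L$, and an arc $(\ell,j)\to(\ell-1,i)$ whenever $i$ and $j$ agree outside digit $\ell$. The *inputs* form level $L$ and the *outputs* form level $0$. There is one path from each input to each output, and each node lies on $n$ of these $n^2$ paths. Consequently,
$$\text{a node set meeting all paths from inputs }J\text{ to outputs }I\text{ has size at least }|I||J|/n.\tag{3}$$

Let $\mathcal S_\ell$ be the space of real factors with the $\ell$-th pattern of the rank-one architecture. We need an uncertainty principle in the style of Donoho and Stark [13].

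**Lemma 3.** There are $\mathbf H_\ell\in\mathcal S_\ell$, with blocks in $SO(n_\ell)$, such that for $\mathbf H=\mathbf H_1\cdots\mathbf H_L$ and all $I,J$, the space
$$E(I,J):=\{\mathbf x\in\mathbb R^n:\ \operatorname{supp}\mathbf x\subseteq J,\ \operatorname{supp}\mathbf{Hx}\subseteq I\}$$
has dimension at most $|I||J|/n$.

*Proof.* By (3) and Menger's theorem, there are at least $|I||J|/n$ node-disjoint paths from $J$ to $I$. In each block they define a partial permutation, which extends to a signed permutation of determinant one. For this choice of blocks, $\operatorname{rank}\mathbf H[I,J]\ge|I||J|/n$.

Minors of $\mathbf H$ are analytic on the connected manifold of all choices of blocks. The rank inequality therefore holds on a dense open set, and some choice satisfies it for all pairs $(I,J)$ at once. Then
$$\dim E(I,J)=|J|-\operatorname{rank}\mathbf H[I^c,J]\le|I||J|/n.\qquad∎$$

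Fix these matrices, and set $\mathbf G_\ell=\mathbf H_{\ell+1}\cdots\mathbf H_L$, so that $\mathbf G_L=\mathbf I$ and $\mathbf G_0=\mathbf H$.

Glue $r$ copies of the butterfly graph along their inputs and outputs. The nodes of the first copy, inputs and outputs included, are *main*. The others are *spare*, and there are none if $r=1$. A *cell* is the set of $2n_\ell$ main nodes, on levels $\ell$ and $\ell-1$, attached to one block of $\mathbf H_\ell$. Add arcs in both directions between any two nodes of a cell, and call the resulting digraph $\Gamma$.

A *state* is an element $x=(x^\circ,(x_u)_{u\text{ spare}})$ of the real Euclidean space
$$\mathcal E:=\mathbb R^n\times\mathbb C^{\{\text{spare nodes}\}}.$$
Its value at a main node $u=(\ell,i)$ is $x_u:=(\mathbf G_\ell x^\circ)_i$. Let $\Gamma(x)$ be the subgraph of $\Gamma$ induced by the nodes with nonzero value. A main node of $\Gamma(x)$ is *central* if, along directed paths of $\Gamma(x)$, it reaches more than $n/\rho$ inputs and is reached from more than $n/\rho$ outputs. Central nodes will play the role of a haven in the theory of directed tree-width [14].

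**Lemma 4.** There is a subspace $V\subseteq\mathcal E$ of dimension $D:=\lceil n-n/\rho\rceil$ such that, for every nonzero $v\in V$, the graph $\Gamma(v)$ has central nodes and they all reach each other.

*Proof.* Let $v\in\mathcal E$. Let $C$ range over the connected components of the subgraph of $\Gamma(v)$ induced by its main nodes. Each is strongly connected. Denote its inputs by $J_C$ and its outputs by $I_C$.

Keep the values of $v$ on $C$ and set the other main values to zero. Each cell is then either unchanged or entirely zero, so its linear relations still hold. The truncated values therefore come from a vector of $E(I_C,J_C)$, and these vectors sum to $v^\circ$. Thus $v$ belongs to
$$\mathcal F_v:=\Big\{x:\ x^\circ\in\sum_CE(I_C,J_C),\ \ x_u=0\text{ for all spare }u\notin\Gamma(v)\Big\}.$$
There are finitely many such subspaces. Write $\kappa n$ for the codimension of $\mathcal F_v$. It suffices to show that $\kappa\ge1-1/\rho$ whenever $v$ violates the conclusion. Indeed, a generic subspace of dimension $D$ then meets each of the corresponding $\mathcal F_v$ only at $0$.

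*A bound on $\kappa$.* Let $X$ be a set of nodes of $\Gamma(v)$ that no arc of $\Gamma(v)$ leaves. Suppose that $\Gamma(v)$ has $\lambda n$ inputs in $X$ and $\mu n$ outputs outside $X$. No path of $\Gamma(v)$ leads from the former to the latter. By (3), each of the $r-1$ additional copies has at least $\lambda\mu n$ spare nodes of value zero. Each such node adds two to the codimension.

Every $C$ lies either inside or outside $X$. Suppose that $|J_C|\le\lambda'n$ for those inside, and $|I_C|\le\mu'n$ for those outside. Lemma 3 gives
$$\kappa\ge1-(1-\mu)\lambda'-(1-\lambda)\mu'+(\rho-2)\lambda\mu.\tag{4}$$
The values $\lambda'=\lambda$ and $\mu'=\mu$ are always allowed, and yield
$$\kappa\ge1-1/\rho+\rho\,(\lambda-1/\rho)(\mu-1/\rho).\tag{5}$$

*First case: a central node $u$ does not reach a central node $u'$.* Let $X$ be the set of nodes reached from $u$. The nodes that reach $u'$ lie outside $X$. Hence $\lambda,\mu>1/\rho$, and (5) concludes.

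*Second case: no node is central.* Let $X$ be the set of nodes that reach at most $n/\rho$ inputs. A component inside $X$ has $|J_C|\le n/\rho$. A component outside $X$ has $|I_C|\le n/\rho$, since its nodes are not central. So $\lambda'=1/\rho$ and $\mu'=1/\rho$ are also allowed.

If $\lambda,\mu\le1/\rho$, then (5) concludes. If $\lambda>1/\rho$, then (4) with $(\lambda',\mu')=(1/\rho,\mu)$ gives
$$\kappa\ge1-1/\rho+(\rho-1)\,\mu\,(\lambda-1/\rho)\ge1-1/\rho .$$
If $\mu>1/\rho$, the same computation applies with $(\lambda',\mu')=(\lambda,1/\rho)$. ∎

### C. Finding reflections among real parts

Let $\mathbb P$ be the projective space of $V$, with points represented by unit vectors $\pm v$. We write $\simeq$ for homotopy through continuous families of invertible operators on $\mathbb P$.

Consider the bilinear forms on $\mathcal E$ given by
$$\mathcal B(y,x)=\langle y,\mathbf Mx\rangle=\Re\Big(\sum_u\delta_u\,\overline{y_u}\,x_u+\sum_{u\to u'}c_{u'u}\,\overline{y_{u'}}\,x_u\Big),\tag{6}$$
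where the sums run over the nodes and arcs of $\Gamma$. The coefficients are *admissible* if $c_{u'u}\in\mathbb C$, $\delta_u\in\mathbb R$, and $\delta_u>0$ at every spare node. This is a convex condition. We look for forms with a single negative direction, like the graph operators of Colin de Verdière [15].

**Lemma 5.** Admissible coefficients can be chosen continuously on $\mathbb P$ so that $\mathbf M(v)$ is invertible and $\mathbf M(v)\simeq\mathbf I-2vv^\top$.

*Proof.* For $v'$ near $v$ we have $\Gamma(v)\subseteq\Gamma(v')$. The points at which a given main node $u$ is central thus form an open set. By Lemma 4, these sets cover $\mathbb P$. Take a subordinate partition of unity $(\chi_u)$ and define
$$\phi_v(x):=\sum_u\chi_u(v)\,\frac{x_u}{v_u},\qquad \mathbf R_vx:=x-2\phi_v(x)\,v .$$
Since $\phi_v(v)=1$, the operator $\mathbf R_v$ is an involution. It is continuous and even in $v$. We seek coefficients such that
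$$\mathcal B(\mathbf R_vx,x)>0\qquad\text{for all }x\ne0.\tag{7}$$

*Solution at one point.* By Lemma 4, $\Gamma(v)$ has a closed directed walk $u_0,\dots,u_m=u_0$ that starts at a central node and visits all central nodes. Put $\xi_t(x)=x_{u_t}/v_{u_t}$ and
$$\mathcal L(y,x):=\Re\sum_{t=1}^m\overline{\xi_t(y)}\,\big(\xi_t(x)-\xi_{t-1}(x)\big).$$
Because $\xi_t(v)=1$ and the walk is closed,
$$\mathcal L(x,v)=\mathcal L(v,x)=0,\qquad \mathcal L(x,x)=\tfrac12\sum_t|\xi_t(x)-\xi_{t-1}(x)|^2 .$$
Since $u_0$ is main, the form
$$\mathcal B(y,x):=2m\,\mathcal L(y,x)-\xi_0(y)\xi_0(x)+\tfrac12\langle y,x\rangle$$
has admissible coefficients. It satisfies $\mathcal B(v,x)=\mathcal B(x,v)$ and $\mathcal B(v,v)=-\frac12$.

If $\phi_v(x')=0$, a convex combination of the $\xi_t(x')$ vanishes. Therefore
$$|\xi_0(x')|^2\le\Big(\sum_t|\xi_t(x')-\xi_{t-1}(x')|\Big)^2\le2m\,\mathcal L(x',x'),$$
and $\mathcal B(x',x')\ge\frac12\|x'\|^2$. Write any state as $x=x'+sv$ with $\phi_v(x')=0$. Then $\mathbf R_vx=x'-sv$, the cross terms cancel, and
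$$\mathcal B(\mathbf R_vx,x)=\mathcal B(x',x')+s^2/2 .$$
This proves (7).

*Gluing.* Condition (7) is convex in the coefficients. Moreover, coefficients that satisfy it at $v$ also satisfy it near $v$. A second partition of unity gives a continuous solution on $\mathbb P$.

*Homotopy.* By (7), $\mathbf R_v^\top\mathbf M(v)$ has positive definite symmetric part. The same holds along the segment joining it to $\mathbf I$, so $\mathbf M(v)\simeq\mathbf R_v^\top$. Finally, move $\phi_v$ linearly to $\langle v,\cdot\rangle$. The functional stays odd in $v$ and keeps the value one at $v$. This deforms $\mathbf R_v^\top$ to $\mathbf I-2vv^\top$ through involutions. ∎

We now turn these forms into butterflies. The main nodes are realized by the real part of a nearly imaginary butterfly.

**Lemma 6.** There is a continuous map $\vartheta:\mathbb P\to\Theta^\times$ such that $\mathbf A(\vartheta(v))\oplus\mathbf I\simeq\mathbf I-2vv^\top$ on $\mathcal E$.

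*Proof.* Split the operator of Lemma 5 into main and spare parts,
$$\mathbf M=\begin{pmatrix}\mathbf T&\mathbf X\\ \mathbf Y&\mathbf Z\end{pmatrix}.$$
Ordered by levels, $\mathbf Z$ is a complex triangular matrix with positive diagonal. Thus $\mathbf Z\simeq\mathbf I$ along a segment. Block elimination writes $\mathbf M$ as $\boldsymbol\Sigma\oplus\mathbf Z$ multiplied by two block unitriangular matrices, where $\boldsymbol\Sigma=\mathbf T-\mathbf X\mathbf Z^{-1}\mathbf Y$. Scaling their off-diagonal blocks to zero shows that $\boldsymbol\Sigma$ is invertible and $\mathbf M\simeq\boldsymbol\Sigma\oplus\mathbf I$.

The spare coordinates of $\mathbf Mx$ vanish exactly when
$$x_{u'}=-\sum_{u\to u'}\frac{c_{u'u}}{\delta_{u'}}\,x_u\qquad\text{for all spare }u'.$$
Arcs lead from spare nodes to main nodes only at the outputs, where $y$ takes the values $\mathbf Hy^\circ$. Hence
$$\mathbf H\boldsymbol\Sigma=\mathbf{HT}+\Re(\mathbf B_2+\dots+\mathbf B_r).$$
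Here $\mathbf B_\sigma$ is the rank-one butterfly on the $\sigma$-th copy. It has weight $-c_{u'u}/\delta_{u'}$ on arcs entering a spare node, and weight $c_{u'u}$ on arcs entering an output.

Every term of (6) that involves only main nodes lies within one cell. The values on a cell of $\mathbf H_\ell$ are determined by its values on level $\ell$. Assigning each such term to a fixed cell gives
$$\mathbf T=\sum_{\ell=1}^L\mathbf G_\ell^\top\mathbf S_\ell\mathbf G_\ell,$$
with $\mathbf S_\ell\in\mathcal S_\ell$ linear in the coefficients. As $\mathcal S_\ell$ is closed under products,
$$\mathbf B_1:=\frac{\jmath}{\varepsilon}\,\mathbf H_1(\mathbf I-\jmath\varepsilon\mathbf S_1)\cdots\mathbf H_L(\mathbf I-\jmath\varepsilon\mathbf S_L)$$
is a rank-one butterfly. Since $\mathbf H_1\cdots\mathbf H_\ell=\mathbf H\mathbf G_\ell^\top$, expanding gives $\Re(\mathbf B_1)=\mathbf{HT}+O(\varepsilon)$, uniformly on the compact space $\mathbb P$.

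Let $\vartheta(v)$ be the factorization of $\mathbf B_1+\dots+\mathbf B_r$ from Example 1. For a small fixed $\varepsilon>0$, the factors of $\mathbf B_1$ are invertible, and so is every matrix on the segment from $\mathbf A(\vartheta(v))$ to $\mathbf H\boldsymbol\Sigma(v)$. Finally, $\mathbf H\in SO(n)$ is joined to $\mathbf I$ by a path. Thus $\mathbf A(\vartheta(v))\simeq\boldsymbol\Sigma(v)$, and Lemma 5 concludes. ∎

### D. Counting registers

We use the following facts on cohomology modulo two [17]. The cohomology ring of $\mathbb P$ is $\mathbb F_2[h]/(h^D)$, where $h$ is the first Stiefel–Whitney class of the tautological line bundle $\gamma$. The total Stiefel–Whitney class is multiplicative under direct sums, equals one for trivial bundles, and vanishes in degrees above the rank. First classes add under tensor products of line bundles.

The second half of the next proof is a form of the classical obstruction for reflections in Stiefel manifolds [16]. A set is *locally closed* if it is closed in some open set.

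**Lemma 7.** Suppose that a locally closed set $\Omega\subseteq\Theta$ carries a $(w,\beta)$-program, and let $k=w+\beta-n$. Then $h^k$ vanishes on an open neighborhood of $\vartheta^{-1}(\Omega)$ in $\mathbb P$.

*Proof.* *From a program to a homotopy.* Let $v\in\vartheta^{-1}(\Omega)$. At each time the registers hold $\mathbf U(v)\mathbf x$ for a $w\times n$ matrix $\mathbf U(v)$. This matrix is injective, because $\mathbf A(\vartheta(v))$ is invertible.

Suppose that a step turns $\mathbf U$ into $\mathbf U'$. Let $\mathbf W$ consist of the newly written rows, padded with zeros to $\beta$ rows. Follow the three segments
$$\begin{pmatrix}\mathbf U\\ \mathbf 0\end{pmatrix}\to\begin{pmatrix}\mathbf U\\ \mathbf W\end{pmatrix}\to\begin{pmatrix}\mathbf U'\\ \mathbf W\end{pmatrix}\to\begin{pmatrix}\mathbf U'\\ \mathbf 0\end{pmatrix}.$$
Every matrix on the way contains all rows of $\mathbf U$ or all rows of $\mathbf U'$, so it is injective.

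Concatenate these paths over all steps, add the identity on the spare coordinates, and append the homotopy of Lemma 6. We obtain a continuous family of injective maps $\mathbf F_s(v):\mathcal E\to\mathcal E\oplus\mathbb R^k$, $0\le s\le1$, with
$$\mathbf F_0=\iota,\qquad\mathbf F_1=\iota\,(\mathbf I-2vv^\top),\tag{8}$$
where $\iota$ is the inclusion.

The set $\vartheta^{-1}(\Omega)$ is closed in an open subset of $\mathbb P$. By Tietze's theorem, the entries of $\mathbf F$ extend over this subset while keeping (8). Since $[0,1]$ is compact, all the $\mathbf F_s$ remain injective on an open neighborhood $\mathcal U$ of $\vartheta^{-1}(\Omega)$.

*The obstruction.* The maps $\mathbf F_0$ and $\mathbf F_1$ have the same image. The images of the $\mathbf F_s(v)$ thus form a subbundle of a trivial bundle over $\mathcal U\times S^1$, with orthogonal complement of rank $k$.

By (8), $\mathbf F_1$ agrees with $\mathbf F_0$ on $v^\perp$ and with $-\mathbf F_0$ on $\mathbb Rv$. The subbundle is therefore isomorphic to $\gamma^\perp\oplus(\gamma\otimes\eta)$. Here $\gamma^\perp$ is the complement of $\gamma$ in $\mathcal E$, and $\eta$ is the Möbius bundle on $S^1$. If $\tau$ is the first class of $\eta$, the total class of the subbundle is
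$$(1+h)^{-1}(1+h+\tau)=1+\tau(1+h+h^2+\cdots).$$
As $\tau^2=0$, this element is its own inverse. It is thus also the total class of the complement, and its term $\tau h^k$ of degree $k+1$ must vanish. By the Künneth formula, $h^k=0$ on $\mathcal U$. ∎

**Theorem 1.** Consider the rank-$r$ architecture (1), with $w^\star=(2-\frac1{2r})n$ and $n_{\max}=\max_\ell n_\ell$. Conversions and programs are continuous, as in Definitions 1 and 2.

1. Every $(w,\beta)$-program on $\Theta^\times$ satisfies $w\ge w^\star-\beta$. So does every conversion on $\Theta^\times$, or on $\Theta$, of width $w$ and block size $\beta$.
2. More generally, if $\Theta^\times$ is covered by $N$ locally closed sets, each carrying a $(w,\beta)$-program, then $N(w+\beta-n)\ge(1-\frac1{2r})n$.
3. There is a $(w,1)$-program on $\Theta$ with $w\le w^\star+6r\sqrt{n\,n_{\max}}$.
4. If all $n_\ell=2$, $r$ is a power of two and $n>4r^2$, there is a conversion on $\Theta$ of width $w^\star$, with block size $4r(4r-1)$ and $O(r^2\log^2n)$ factors.

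*Proof.* For item 2, Lemma 7 gives $N$ open sets that cover $\mathbb P$ and on which $h^k$ vanishes. Lift $h^k$ to the cohomology relative to each set. The product of the lifts lies in $H^*(\mathbb P,\mathbb P)=0$, so $h^{Nk}=0$ and $Nk\ge D$. This way of counting branches is due to Smale [18]. Item 1 is the case $N=1$.

For item 3, choose the first $\ell$ with $p=n_1\cdots n_\ell\ge\sqrt{n/n_{\max}}$. Then $1\le\ell<L$ and $p,q\le\sqrt{n\,n_{\max}}$, so Lemma 1 applies. Item 4 is Lemma 2. ∎

### E. Consequences

**Corollary 1.** For square dyadic butterflies with $n\ge8$, the least width of a continuous conversion with block size at most $12$ lies between $3n/2-12$ and $3n/2$. The same holds on the set of invertible complex factors, where width $3n/2$ is attained with $O(\log n)$ real factors.

This follows from Theorem 1 and Lemma 2 with $r=1$. For Monarch matrices with $n_1=n_2=\sqrt n$, items 1 and 3 show that the least number of registers of a program with $\beta=1$ is $3n/2+O(\sqrt n)$. All these statements carry over to imaginary parts, by multiplying $\mathbf K_1$ by $-\jmath$.

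The theorem also applies to butterflies that are real from the start.

**Corollary 2.** Consider programs with $\beta=1$ that apply every real butterfly of even rank $\rho$ with architecture (1), with coefficients continuous in its factors. Their least number of registers lies between $(2-1/\rho)n-1$ and $(2-1/\rho)n+3\rho\sqrt{n\,n_{\max}}$.

*Proof.* The conversion of [1] maps $\theta$ linearly to a real factorization of $\mathbf A(\theta)$ with the rank-$2r$ architecture. So the lower bound transfers. The proof of Lemma 1 is unchanged when $\mathbb C^r$ is replaced by $\mathbb R^\rho$. ∎

Item 2 covers pivoting. Suppose that an algorithm selects a program through a finite tree of sign tests on continuous functions of $\theta$. Its leaves define locally closed sets. If it uses $n+O(1)$ registers and $\beta=O(1)$, it must have $\Omega(n)$ leaves.

None of these lower bounds applies to a single matrix, such as the Discrete Cosine Transform of a given size. Gaussian elimination always yields a program with $n$ registers for one matrix, possibly with a quadratic number of operations.

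## IV. Operation counts

No timings are reported here, but the cost of Lemma 1 can be counted exactly. Take a square dyadic butterfly with $L\ge10$, and let $p=2^\ell$. Each row can now be computed over its own inputs with four temporary registers, and $g=p/2$. The schedule then uses at most $3n/2+\max(p,q)+4$ registers.

Count one real multiplication per coefficient, with $\mathbf K_1\cdots\mathbf K_\ell$ precomputed. The rows cost $8n(L-\ell)-4n$ multiplications and the columns cost $2np$.

| Method | Width or registers | Multiplications |
|---|---|---|
| Conversion of [1] | $2n$ | $(8L-8)n$ |
| Lemma 1, $\ell=3$ | $\frac{13}{8}n+4$ | $(8L-12)n$ |
| Lemma 1, $\ell=4$ | $\frac{25}{16}n+4$ | $(8L-4)n$ |
| Lemma 1, $\ell=5$ | $\frac{49}{32}n+4$ | $(8L+20)n$ |

Letting $p\to\infty$ with $p=o(L)$ gives $(3/2+o(1))n$ registers, at $1+o(1)$ times the multiplication count of [1].

## V. Conclusion

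For fixed $r$ and radices $o(n)$, applying the real part of a rank-$r$ butterfly requires $(2-\frac1{2r}+o(1))n$ registers, and no more, when steps update one register and coefficients are continuous in the factors. In the dyadic case of Lemma 2, Kronecker-sparse factorizations of polylogarithmic depth attain the leading term exactly.

Two questions remain open. We do not know whether $O(\log n)$ factors can reach width exactly $3n/2$ when the complex factors may be singular. We also do not know the least width for an individual real part when only $O(n\log n)$ coefficients are allowed.
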